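\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Bagged Fr\'echet regression and nearly smallest prediction balls in convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

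\begin{abstract}
A conformal prediction ball is valid around any center, but its size depends on that center. We study the cost of finding a good center from i.i.d.\ data in a bounded convex model with a convex loss. Let $R_n$ be the worst-case Rademacher average of the \emph{linearized} losses. We prove that the average of the empirical minimizers over all subsamples has expected excess risk at most $2R_n$, plus the optimization tolerance. No estimator with values in the model can guarantee less than $R_n/7$, even for linear losses. Convex losses are therefore statistically no harder than linear ones, whether or not uniform convergence holds. We then construct, in exponential time, a conformal ball with coverage at least $1-\alpha$. With high probability, and for $n$ large compared with $k\log n/\alpha$, its radius exceeds by at most $2R_k$, plus the tolerance, the smallest constant radius with which the model attains coverage $1-\alpha+O(\sqrt{\alpha k\log n/n})$. No moment condition and no consistent estimator of the Fr\'echet mean are needed. For arbitrary responses in a separable Banach space, nearly smallest balls can be learned uniformly over all distributions if and only if $R_n\to0$. When the model is the unit ball, this happens exactly when the space has nontrivial type.
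\end{abstract}

\section{Introduction}

\subsection{Motivation and goal}

Lugosi and Matabuena \cite{LM24,LM25} quantify the uncertainty of a response in a metric space by a ball. They estimate the conditional Fr\'echet mean on one part of the data and calibrate a radius on another. In their conformal algorithm, coverage holds whatever center is used. Their comparison with the oracle ball, however, assumes that the center estimator is consistent. This leaves open how much data a good center requires, and whether any fixed amount suffices.

Two standard tools address such questions, and each has a gap.
\begin{enumerate}
\item \textbf{Uniform convergence.} The distances to all possible centers can form a very rich class of functions. Even in simple models, a center that fits the sample perfectly may double the radius (Example \ref{ex:fail}).
\item \textbf{Regularization and online learning.} These avoid uniform convergence, but they rely on a uniformly convex potential. They give no rate for quantile functions under the supremum distance (Section \ref{sec:quant}), which is the geometry of the glucose application in \cite{LM24}.
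\end{enumerate}
We show that in a convex model neither tool is needed. Averaging over subsamples reduces the problem to a linear one.

\subsection{Notation and problem definition}

Let $Z=(X,Y)$ take values in $\X\times\Y$, where $\X$ is a measurable space and $(\Y,d)$ is a separable metric space. All observations are i.i.d.\ copies of $Z$, and $[n]=\{1,\dots,n\}$. A \emph{model} $\M$ is a nonempty convex subset of a real vector space, and $\ell(m,z)\in\R$ is the loss of $m\in\M$ at $z$.

In the main applications $\Y$ is convex, $\M$ consists of maps $\X\to\Y$, and $\ell(m,(x,y))$ is $d(y,m(x))$ or its square. These losses define Fr\'echet median and mean regression, and the regions $\{y:\ell(m,(x,y))\le r\}$ are then balls.

\begin{assumption}\label{as:main}
There is a set $\G=-\G$ of linear functionals with the following properties.
\begin{enumerate}
\item For every $m\in\M$ and every $z$, some $g\in\G$ satisfies $\ell(m',z)\ge\ell(m,z)+g(m'-m)$ for all $m'\in\M$.
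\item $\sup\{g(m-m'):g\in\G,\ m,m'\in\M\}<\infty$.
\end{enumerate}
Moreover, each $\ell(m,\cdot)$ is measurable, and there is a sequence $m^{(1)},m^{(2)},\dots$ in $\M$ whose losses approximate those of any $m\in\M$ arbitrarily well on any finite set of points $z$.
\end{assumption}

The first condition says that $\ell(\cdot,z)$ is convex, with subgradients in $\G$. The second makes differences of losses bounded, so we need no moments of $Y$. The sequence only serves to make the estimators measurable.

\begin{definition}
Let $\eps_1,\eps_2,\dots$ be independent uniform signs. The \emph{linear complexity} of the problem is
\[
R_n=\frac{T_n}{n},\qquad T_n=\sup_{g_1,\dots,g_n\in\G}\ \E\sup_{m\in\M}\sum_{i=1}^n\eps_i\,g_i(m).
\]
\end{definition}

The functionals are fixed before the signs are drawn and do not depend on $m$. For this reason $R_n$ can be far smaller than the Rademacher average of the losses. By Jensen's inequality, $T_n$ is nondecreasing. Writing $\sum_{i\le n+1}=\frac1n\sum_{j\le n+1}\sum_{i\ne j}$ shows that $R_n$ is nonincreasing.

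\begin{definition}
The \emph{excess risk} of $m$, and the \emph{smallest radius} at miscoverage $a\in(0,1)$, are
\begin{gather*}
\mathcal E(m)=\sup_{m'\in\M}\E[\ell(m,Z)-\ell(m',Z)],\\
r^*(a)=\inf\{r:\ \Prob(\ell(m,Z)>r)\le a\text{ for some }m\in\M\}.
\end{gather*}
\end{definition}

\begin{example}[The normed setting]\label{ex:norm}
Let $\Y=B$ be a separable Banach space. Let $\M$ be a uniformly bounded convex set of measurable maps $\X\to B$ with a countable subset that is dense for pointwise convergence. Take $\ell(m,(x,y))=\norm{y-m(x)}$. By the Hahn--Banach theorem, Assumption \ref{as:main} holds with
\[
\G=\{m\mapsto f(m(x)):\ x\in\X,\ f\in B^*,\ \norm f\le1\}.
\]
We call this the \emph{normed setting}. The same $\G$ serves for every measurable loss that is a convex $1$-Lipschitz function of $m(x)\in B$. If all residual norms are at most $b$, then $2b\,\G$ serves for the squared norm.
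\end{example}

\begin{example}[Failure of plain minimization]\label{ex:fail}
This is a variant of the examples in \cite{SSSS,Feldman}. Let $B$ be $\R^N$ with the supremum norm, and let $\M$ consist of the constant maps into the Euclidean unit ball. Then $R_n\le n^{-1/2}$ for every $N$. Let $Y$ be uniform on $\{\pm1\}^N$, so that the ball of radius $1$ around $0$ always covers. If $n\ge2$ and $N\gg2^n$, then with high probability some coordinate $j$ equals $1$ on the whole sample and another takes both signs. The basis vector $e_j$ is then the center of a smallest ball containing the sample. Yet a ball around $e_j$ needs radius $2$ to have coverage above $1/2$.
\end{example}

\subsection{Contributions}

All results concern i.i.d.\ data and convex models. The upper bounds use Assumption \ref{as:main}.
\begin{enumerate}
\item \textbf{Convex losses cost no more than linear ones.} The bagged empirical minimizer has expected excess risk at most $2R_n+\eta$, where $\eta>0$ is an arbitrary tolerance. For $\M$-valued estimators this is optimal up to a universal constant, both for linear losses and for Fr\'echet median regression in every normed setting (Theorem \ref{th:risk}).
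\item \textbf{Nearly smallest prediction balls.} We construct a center for which split conformal calibration gives a radius of at most $r^*(\alpha-\delta)+2R_k+\eta$ with high probability. Here $\delta$ is of order $\sqrt{\alpha k\log n/n}$, and $k$ is any positive integer up to a small multiple of $\alpha n/\log n$ (Theorem \ref{th:ball}). The construction takes exponential time.
\item \textbf{A characterization.} In the normed setting, the condition $R_n\to0$ is also necessary for learning nearly smallest balls, even if the center may leave the model (Theorems \ref{th:lower} and \ref{th:iff}). For the unit ball of a Banach space it amounts to nontrivial type, and the exponent of the rate is then the cotype index (Corollary \ref{cor:banach}). In particular, there are Banach spaces in which convex Lipschitz problems on the unit ball can be learned from i.i.d.\ data but not online.
\end{enumerate}
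Theorem \ref{th:risk} also bounds the conditional coverage error of balls with a varying radius, under a Lipschitz condition on the distribution of distances (Proposition \ref{pr:hetero}).

\subsection{Literature overview}

\subsubsection{Uncertainty quantification in metric spaces}

Split conformal prediction \cite{VGS,Lei} has been developed for random objects in \cite{LM24,LM25,ZM,QYY}. Guarantees on the size of a region usually rest on a finite or VC class of candidates \cite{SN,YK}. For Euclidean balls without predictors, core-sets give dimension-free approximations of the radius \cite{BHI}, and approximation of the volume is studied in \cite{GSSV}. The theory of Fr\'echet means and regression uses entropy and growth conditions \cite{PM}, compactness in a weak sense \cite{Jaffe}, or curvature and uniform convexity \cite{BLOR}. Those works recover the mean itself, whereas we control the risk and the radius.

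\subsubsection{Learning with convex losses}

Empirical minimization can fail in convex Lipschitz problems \cite{SSSS,Feldman}. Its sample complexity is at most that of the linear problem plus a term nearly proportional to the dimension \cite{CLY}. Mirror descent and uniformly convex regularization attain dimension-free rates governed by \emph{martingale} type \cite{SST,Sridharan,VMR}. The general lower bounds come from linear losses and involve \emph{Rademacher} type \cite{Sridharan}. The two agree in classical spaces but not in general. To our knowledge, Theorem \ref{th:risk} is the first upper bound that matches the linear lower bound for every convex model and every set of subgradients.

Bagging is due to Breiman \cite{Breiman}, and Larsen \cite{Larsen} proved it optimal for realizable classification. The closest earlier work is that of Soloff, Barber and Willett \cite{SBW1,SBW2}. They showed that bagging stabilizes any bounded algorithm with values in a Hilbert space, and they gave a Banach space extension. Like them, we compare the bags that contain an observation with those that do not. We bound the difference by duality, which is how $R_n$ arises. The passage from stability to risk follows \cite{SSSS}.

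The proof of Theorem \ref{th:ball} uses three further known ideas: random subset search \cite{FB}, exponential weights indexed by subsamples \cite{BPS}, and the reverse martingale analysis of leave-one-out errors \cite{ACSZ}.

\section{Mathematical models}

Fix a tolerance $\eta>0$. An \emph{$\eta$-minimizer} of a criterion means the first $m^{(j)}$ whose value is within $\eta$ of the infimum over $\M$. For an empty sample we take $m^{(1)}$. Any other measurable, permutation-invariant choice would do.

Both of our algorithms rest on one deterministic inequality.

\begin{lemma}\label{le:bag}
Suppose that Assumption \ref{as:main} holds. Let $z_1,\dots,z_N$ be arbitrary, and let $m_A\in\M$ be given for every $A\subset[N]$. Write $m^{+i}$ for the average of $m_A$ over the sets that contain $i$, and $m^{-i}$ for the average over those that do not. Then, for every nonempty $I\subset[N]$,
\[
\sum_{i\in I}\big[\ell(m^{-i},z_i)-\ell(m^{+i},z_i)\big]\le2\,T_{|I|}.
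\]
\end{lemma}

\begin{proof}
Let $g_i\in\G$ be a subgradient of $\ell(\cdot,z_i)$ at $m^{-i}$. Draw $A$ uniformly, and put $\eps_i=1$ if $i\notin A$ and $\eps_i=-1$ otherwise. The $i$th summand is at most $g_i(m^{-i}-m^{+i})=2\,\E[\eps_ig_i(m_A)]$. The functionals $g_i$ do not depend on $A$, so
\[
2\,\E\sum_{i\in I}\eps_ig_i(m_A)\le2\,\E\sup_{m\in\M}\sum_{i\in I}\eps_ig_i(m)\le2\,T_{|I|}.\qedhere
\]
\end{proof}

\subsection{Estimating the regression function}

\begin{algorithm}[ht]
\caption{Bagged empirical minimization}\label{alg:risk}
\begin{enumerate}
\item For each $A\subset[n]$, let $m_A$ be an $\eta$-minimizer of $\sum_{i\in A}\ell(m,Z_i)$.
\item Return $\overline m=2^{-n}\sum_{A\subset[n]}m_A$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:risk}
Suppose that Assumption \ref{as:main} holds, and let $n\ge1$.
\begin{enumerate}
\item[(a)] For every distribution, Algorithm \ref{alg:risk} satisfies $\E\,\mathcal E(\overline m)\le2R_n+\eta$.
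\item[(b)] There is a loss on a finite sample space, with $\ell(\cdot,z)\in\G$ for all $z$, for which every $\M$-valued estimator $\widetilde m$ based on $n$ observations has $\E\,\mathcal E(\widetilde m)\ge R_n/7$ under some distribution.
\item[(c)] In the normed setting, the lower bound in (b) also holds for the loss $\norm{y-m(x)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:risk}.
\end{proof}

\begin{remark}
The full average can often be replaced by a Monte Carlo average. Let $\M$ be the unit ball of a space of type $s>1$ (see Section \ref{sec:char}), with a $1$-Lipschitz loss. By symmetrization, averaging over $M$ independent uniform subsets adds $O(M^{-(1-1/s)})$ to the bound in (a). Polynomially many minimizations then suffice.
\end{remark}

\subsection{Homoscedastic case: balls of constant radius}

The radius of a prediction ball is a quantile of the loss. It is not convex in $m$, so Theorem \ref{th:risk} does not apply to it. We first search for subsamples that fit in a small ball, and then bag inside each of them.

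We use three independent samples $\D_{train}$, $\D_{val}$, $\D_{test}$, each of size $n$. For a set $A\subset[n]$ of training indices, let
\[
\rho(A)=\inf_{m\in\M}\max_{i\in A}\ell(m,Z_i),\qquad\rho(\emptyset)=-\infty.
\]
In this subsection $m_A$ is an $\eta$-minimizer of this maximum, and $\overline m_A=2^{-|A|}\sum_{A'\subset A}m_{A'}$. Given $\alpha,\beta\in(0,1)$, put
\[
\lambda=\log(7/\beta),\qquad w_k=\sqrt{\frac{k\log(en)+\lambda}{n}}.
\]

\begin{algorithm}[ht]
\caption{Prediction ball with a bagged center}\label{alg:ball}
\begin{enumerate}
\item For all integers $0\le s\le j<n$ and $0\le l<n$, repeat the following $\lceil12n\lambda\rceil$ times. Draw $2^l$ independent uniform subsets of $[j]$ of size $s$, keep one set $A$ with the smallest $\rho(A)$, and record $\overline m_A$ as a candidate.
\item For each candidate $m$, let $r_{val}(m)$ be the smallest $r$ such that a fraction at most $(\sqrt\alpha-4w_1)_+^2$ of its losses on $\D_{val}$ exceeds $r$. Let $\widetilde m$ minimize $r_{val}$.
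\item Let $\widetilde r$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest loss of $\widetilde m$ on $\D_{test}$, or $+\infty$ if this rank exceeds $n$.
\item Return $\widetilde C^\alpha(x)=\{y:\ell(\widetilde m,(x,y))\le\widetilde r\}$.
\end{enumerate}
\end{algorithm}

Steps 3 and 4 are the split conformal calibration used in \cite{LM24}. Only the center is new.

\begin{theorem}\label{th:ball}
Under Assumption \ref{as:main}, for every distribution, Algorithm \ref{alg:ball} satisfies $\Prob(Y\in\widetilde C^\alpha(X))\ge1-\alpha$. Moreover, for each integer $k\ge1$ with $13w_k<\sqrt\alpha$, with probability at least $1-\beta$,
\[
\widetilde r\le r^*\big((\sqrt\alpha-13w_k)^2\big)+2R_k+\eta.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{ap:ball}.
\end{proof}

The level in this bound is at least $\alpha-26w_k\sqrt\alpha$. The algorithm uses neither $k$ nor $R_k$.

\begin{remark}
Theorem \ref{th:ball} does not assume homoscedasticity, but that case gives it a direct meaning in the framework of \cite{LM24}. Let $\ell$ be the distance that defines the balls. Suppose that the conditional Fr\'echet mean belongs to $\M$, and that its distance to $Y$ is independent of $X$, with quantiles $q_a$. The oracle ball has radius $q_{1-\alpha}$, and $r^*(a)\le q_{1-a}$. Suppose also that $a\mapsto q_a$ is Lipschitz near $1-\alpha$ and that $R_k=O(k^{-1/\nu})$. Taking $\beta=\eta=1/n$ and $k\asymp(n/\log n)^{\nu/(\nu+2)}$ gives
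\[
\widetilde r\le q_{1-\alpha}+O\big((\log n/n)^{1/(\nu+2)}\big)
\]
with probability at least $1-1/n$. The center need not converge to the Fr\'echet mean.
\end{remark}

\subsection{When can nearly smallest balls be learned?}\label{sec:char}

In this subsection $\ell(m,(x,y))=d(y,m(x))$. A \emph{ball procedure} returns a map $\widetilde m:\X\to\Y$, not necessarily in $\M$, and a number $\widetilde r\in[0,\infty]$. It may be randomized. It is \emph{valid} at level $1-\alpha$ if $\Prob(d(Y,\widetilde m(X))\le\widetilde r)\ge1-\alpha$ for every distribution.

\begin{definition}\label{de:sep}
The model \emph{$\gamma$-separates $D$ pairs} if there are $r\ge0$ and $D$ triples $(x_i,y_i^+,y_i^-)$ such that $d(y_i^+,y_i^-)>2(r+\gamma)$ for all $i$, while for every sign vector $\sigma$ some $m_\sigma\in\M$ satisfies $d(y_i^{\sigma_i},m_\sigma(x_i))\le r$ for all $i$.
\end{definition}

\begin{theorem}\label{th:lower}
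Suppose that $\M$ $\gamma$-separates $D+1$ pairs, where $D\ge1$. Let $\alpha\in(0,1/4]$ and $\delta=\frac1{36}\min\{\alpha,\sqrt{\alpha D/n}\}$. For every ball procedure that uses $n$ observations and is valid at level $1-\alpha$, there is a finitely supported distribution under which
\[
\Prob\big(\widetilde r>r^*(\alpha-\delta)+\gamma\big)\ge\delta/\alpha.
\]
\end{theorem}

\begin{theorem}\label{th:iff}
In the normed setting, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $R_n\to0$.
\item[(ii)] There are $\M$-valued estimators whose expected excess risk tends to $0$ uniformly over all distributions.
\item[(iii)] For all $0<\delta<\alpha<1$, $\gamma>0$ and $\beta\in(0,1)$, there are a sample size and a ball procedure, valid at level $1-\alpha$, such that $\Prob(\widetilde r\le r^*(\alpha-\delta)+\gamma)\ge1-\beta$ for every distribution.
\end{enumerate}
\end{theorem}

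Recall that $B$ has \emph{type} $s\in[1,2]$ if $\E\norm{\sum\eps_ib_i}\le C(\sum\norm{b_i}^s)^{1/s}$, and \emph{cotype} $q\in[2,\infty)$ if $(\sum\norm{b_i}^q)^{1/q}\le C\,\E\norm{\sum\eps_ib_i}$, for some $C$ and all finite families in $B$. The type is nontrivial if $s>1$. In that case the infimum $q_B$ of the cotypes is finite.

\begin{corollary}\label{cor:banach}
Let $B$ be an infinite-dimensional separable Banach space, and let $\M$ consist of the constant maps into its unit ball. The statements of Theorem \ref{th:iff} hold if and only if $B$ has nontrivial type. If it does not, $R_n=1$ for all $n$. If it does, and $B$ has cotype $q$, then
\[
n^{-1/q_B}\le R_n\le C_{B,q}\,n^{-1/q},
\]
and $\M$ $\gamma$-separates $D$ pairs for every integer $1\le D<\gamma^{-q_B}$.
\end{corollary}

The three results are proved in Appendix \ref{ap:lower}.

\begin{remark}
Suppose that $B$ has nontrivial type and cotype $q=q_B$, as $L^s$ does for $1<s<\infty$, with $q=\max(s,2)$. Let $\alpha\le1/4$, let $\gamma$ be small, and let $n\ge C\gamma^{-q}\log n/\alpha$. At confidence $1-1/n$, Theorems \ref{th:ball} and \ref{th:lower} place the least attainable $\delta$ in (iii) between constant multiples of $\sqrt{\alpha\gamma^{-q}/n}$ and $\sqrt{\alpha\gamma^{-q}\log n/n}$.
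\end{remark}

\begin{remark}[Statistical and online learning differ]\label{re:online}
James \cite{James78} constructed a separable nonreflexive space of type $2$. By Theorem \ref{th:risk} and Corollary \ref{cor:banach}, all convex $1$-Lipschitz problems on its unit ball are learnable at a common polynomial rate.

They are not learnable online. In any nonreflexive space, the unit balls of $B$ and $B^*$ contain sequences with $f_i(b_j)=\frac12\mathbb I\{i\le j\}$ \cite{James64}. Put $b_0=0$. An adversary runs a binary search over $j\in\{0,\dots,2^n-1\}$, answering each question ``is $i\le j$?'' by a random sign $\eps$ and charging the loss $-\eps(f_i(b)-\frac14)$. Every learner has expected total loss $0$, while the final $b_j$ has total loss $-n/4$. So Theorem \ref{th:risk}(a) cannot be derived from a worst-case regret bound.
\end{remark}

\subsection{Heteroscedastic case}

Consider the normed setting. Let $\mathcal R$ be a class of radius functions that satisfies the conditions of Example \ref{ex:norm} with $B=\R$. The loss
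\begin{equation}\label{eq:cvar}
\ell\big((m,r),(x,y)\big)=\alpha\,r(x)+\big(\norm{y-m(x)}-r(x)\big)_+
\end{equation}
is jointly convex in $(m,r)$. It is the criterion of Rockafellar and Uryasev \cite{RU}, applied to distances. Put $H_x(c,s)=\alpha s+\E[(\norm{Y-c}-s)_+\mid X=x]$, and define the approximation error
\[
\Delta=\inf_{m\in\M,\,r\in\mathcal R}\E H_X(m(X),r(X))-\E\inf_{m\in\M,\,s\in\R}H_X(m(X),s).
\]

\begin{proposition}\label{pr:hetero}
Suppose that $\E\norm Y<\infty$, and that $G_x(c,s)=\Prob(\norm{Y-c}\le s\mid X=x)$ is $L$-Lipschitz in $s\in\R$ whenever $c=m(x)$ with $m\in\M$. Let $(\overline m,\overline r)$ be the output of Algorithm \ref{alg:risk} for the loss \eqref{eq:cvar} on $\M\times\mathcal R$. Then
\[
\E\big[G_X(\overline m(X),\overline r(X))-(1-\alpha)\big]^2\le2L\big(\Delta+2R_n(\M)+2R_n(\mathcal R)+\eta\big).
\]
\end{proposition}

\begin{proof}
At each point, \eqref{eq:cvar} has a subgradient of the form $\alpha r(x)$ or $f(m(x))-(1-\alpha)r(x)$ with $\norm f\le1$. Its linear complexity is thus at most $R_n(\M)+R_n(\mathcal R)$. The function $H_x(c,\cdot)$ has the $L$-Lipschitz derivative $G_x(c,\cdot)-(1-\alpha)$. As for the pinball loss \cite{KPH}, a gradient step of size $1/L$ gives
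\[
[G_x(c,s)-(1-\alpha)]^2\le2L\big[H_x(c,s)-\inf_{s'}H_x(c,s')\big].
\]
Substitute $(c,s)=(\overline m(X),\overline r(X))$, take expectations, and apply Theorem \ref{th:risk}(a).
\end{proof}

\section{Examples}

\subsection{Vector-valued feature models}

Suppose that $B^*$ has type $s>1$ with constant $\tau$, and let $q=s/(s-1)$. Let $\psi_1,\dots,\psi_J$ be measurable features with $\sum_j|\psi_j|\le1$, and let $\M=\{\sum_j\psi_jb_j:\norm{b_j}\le1\}$. This includes histograms, B-splines and, after rescaling, linear models with bounded predictors. By H\"older's inequality,
\[
T_n\le\tau\sup_{x_1,\dots,x_n}\sum_{j\le J}\Big(\sum_{i\le n}|\psi_j(x_i)|^s\Big)^{1/s}\le\tau J^{1/q}n^{1/s}.
\]
Hence $R_n\le\tau(J/n)^{1/q}$. For graph Laplacians with the Frobenius norm this is $\sqrt{J/n}$, whatever the number of nodes.

\subsection{Quantile functions under the supremum distance}\label{sec:quant}

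Let $B=C[0,1]$, and let $\mathcal Q$ be the set of continuous nondecreasing functions with values in $[0,1]$. Take $\psi_j\ge0$ with $\sum_j\psi_j=1$, and $\M=\{\sum_j\psi_jb_j:b_j\in\mathcal Q\}$. By Lemma \ref{le:dual}, it suffices to consider evaluations at points $t_1\le\dots\le t_n$.

For real $a_i$, the supremum of $\sum_i\eps_ia_ib(t_i)$ over $b\in\mathcal Q$ is at most the largest tail sum $\sum_{i\ge l}\eps_ia_i$, the empty sum included. By L\'evy's inequality its expectation is at most $(\sum_ia_i^2)^{1/2}$. Summing over $j$ as above gives
\[
R_n\le\sqrt{J/n}.
\]
The set $\mathcal Q$ is not totally bounded. It also contains steep threshold functions, so the adversary of Remark \ref{re:online} forces linear regret on it.

\subsection{Multivariate probability distributions}

Let $\Y=\M$ be the set of probability measures on the unit ball of $\R^p$, which is convex under mixing. Let $\ell(m,y)=W_2^2(m,y)$, with no predictors. By Kantorovich duality, the subgradients can be taken to be $m\mapsto\int\varphi\,dm$, with $\varphi$ $4$-Lipschitz and $\varphi(0)=0$. For fixed $\varphi_1,\dots,\varphi_n$, the supremum over $m$ is that of $\sum_i\eps_i\varphi_i(v)$ over points $v$ of the ball. Dudley's entropy bound gives $R_n\le C\sqrt{p/n}$. The mixture of the subsample barycenters therefore has expected excess Fr\'echet risk $O(\sqrt{p/n})+\eta$, with no regularity assumption. Theorem \ref{th:ball} bounds the squared radius of Wasserstein prediction balls.

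\section{Discussion}

In a bounded convex model, a good center for a prediction ball need not be assumed. It can be constructed at a cost controlled by a linear problem, and in the normed setting no method succeeds uniformly when that linear problem is unlearnable.

Our guarantees concern risk, coverage and size. They do not control the symmetric difference to the oracle ball that is studied in \cite{LM24}. The lower bounds concern additive errors and may use responses that are large compared with the model, so faster rates can hold for restricted responses.

Three questions remain open. We do not know whether the logarithm in Theorem \ref{th:ball} is necessary, or when a comparable guarantee is available in polynomial time. It would also be useful to have a version of Lemma \ref{le:bag} for curved spaces, with barycenters in place of averages.

\appendix
\section{Theory}

\subsection{Preliminaries for the normed setting}

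A subset $F$ of the unit ball of $B^*$ is \emph{norming} if $\sup_{f\in F}f(b)=\norm b$ for all $b\in B$.

\begin{lemma}\label{le:dual}
In the normed setting,
\[
T_n=\sup\sum_{i=1}^n\big\|\E[\eps_i\,m_\eps(x_i)]\big\|,
\]
where the supremum is over $x_1,\dots,x_n$ and all maps $\eps\mapsto m_\eps$ from $\{\pm1\}^n$ to $\M$. The value of $T_n$ is unchanged if $f$ is restricted to a norming set.
\end{lemma}

\begin{proof}
For fixed $x_i$ and $f_i$, the expected supremum in the definition of $T_n$ equals the supremum of $\sum_if_i(\E[\eps_im_\eps(x_i)])$ over the maps $\eps\mapsto m_\eps$. Now maximize over each $f_i$ in a norming set.
\end{proof}

By Mazur's theorem \cite{Mazur}, the norm of a separable Banach space is G\^ateaux differentiable on a dense subset $U$ of the unit sphere. The derivative $f_u$ at $u\in U$ satisfies $\norm{f_u}=f_u(u)=1$, so $\{f_u:u\in U\}$ is norming. For each fixed $b\in B$,
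\begin{equation}\label{eq:gateaux}
0\le\norm{tu+b}-t-f_u(b)\longrightarrow0\qquad\text{as }t\to\infty.
\end{equation}

\subsection{Proof of Theorem \ref{th:risk}}\label{ap:risk}

\paragraph{Part (a).} Take $N=n+1$ i.i.d.\ observations, and define $m_A$ for all $A\subset[N]$ as in Algorithm \ref{alg:risk}. Fix $m\in\M$, and let $\E_A$ denote the average over $A$. By convexity and the choice of $m_A$,
\[
\sum_{i=1}^N\big[\ell(m^{+i},Z_i)-\ell(m,Z_i)\big]\le2\,\E_A\sum_{i\in A}\big[\ell(m_A,Z_i)-\ell(m,Z_i)\big]\le2\eta.
\]
Adding the inequality of Lemma \ref{le:bag} gives
\[
\sum_{i=1}^N\big[\ell(m^{-i},Z_i)-\ell(m,Z_i)\big]\le2T_N+2\eta.
\]
Now $m^{-i}$ is the output of Algorithm \ref{alg:risk} on the $n$ observations other than $Z_i$. Each summand therefore has expectation $\E[\ell(\overline m,Z)-\ell(m,Z)]$. Dividing by $N$ and taking the supremum over $m$ yields $\E\,\mathcal E(\overline m)\le2R_{n+1}+2\eta/(n+1)\le2R_n+\eta$.

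\paragraph{Part (b).} We use the standard argument with unobserved signs. Assume $T_n>0$, as otherwise there is nothing to prove. Fix $\zeta>0$ and choose $g_1,\dots,g_n$ that attain $T_n$ up to $\zeta$. List each of them three times, as $h_1,\dots,h_{3n}$. For $\sigma\in\{\pm1\}^{3n}$, let $P_\sigma$ be the law of $(K,\sigma_K)$ with $K$ uniform on $[3n]$. Let $\ell(m,(j,s))=-s\,h_j(m)$.

Draw $\sigma$ uniformly. A sum of three signs has mean absolute value $3/2$. Conditioning on the signs of the $n$ triple sums and using Jensen's inequality,
\[
\E\sup_{m\in\M}\sum_{j=1}^{3n}\sigma_jh_j(m)\ge\tfrac32(T_n-\zeta).
\]
Condition next on the sampled indices, which form a set $S$ with $|S|\le n$. The signs outside $S$ are centered and independent of $\widetilde m$. Hence
\[
\E\sum_{j=1}^{3n}\sigma_jh_j(\widetilde m)=\E\sum_{j\in S}\sigma_jh_j(\widetilde m)\le T_n.
\]
The expected excess risk, averaged over $\sigma$, is thus at least $(T_n-3\zeta)/(6n)$. This exceeds $R_n/7$ for small $\zeta$.

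\paragraph{Part (c).} By Lemma \ref{le:dual}, we may take $h_j(m)=f_{u_j}(m(x_j))$ with $u_j\in U$. Let $(X,Y)=(x_K,t\sigma_Ku_K)$, and let the estimator also see $K$. By \eqref{eq:gateaux},
\[
\norm{t\sigma_ju_j-m(x_j)}-t\ge-\sigma_jh_j(m)
\]
for every $m$, with equality in the limit $t\to\infty$ for fixed $m$. Apply the inequality to $\widetilde m$. Apply the limit to one near-maximizer of $\sum_j\sigma_jh_j$ for each of the finitely many $\sigma$. For large $t$ this recovers the bound $(T_n-3\zeta)/(6n)$ up to an arbitrarily small error. \qed

\subsection{Proof of Theorem \ref{th:ball}}\label{ap:ball}

Given $\widetilde m$, the $n$ test losses and the loss at $(X,Y)$ are exchangeable. The usual rank argument gives the coverage.

For the radius, fix $k$ and write $w=w_k$ and $a=(\sqrt\alpha-13w)^2$. Take any $r>r^*(a)$ and an $m^\circ\in\M$ with $\Prob(\ell(m^\circ,Z)>r)\le a$. Put
\[
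r'=r+2R_k+\eta,\qquad\mu(m)=\Prob(\ell(m,Z)>r').
\]
We show that $\widetilde r\le r'$ outside seven events, each of probability at most $e^{-\lambda}=\beta/7$. Letting $r\downarrow r^*(a)$ then proves the theorem.

Call $A\subset[n]$ \emph{feasible} if $\rho(A)\le r$. Subsets of feasible sets are feasible. Call $i\in A$ \emph{exceptional in $A$} if $\ell(\overline m_{A\setminus\{i\}},Z_i)>r'$.

\paragraph{Step 1: a feasible set has fewer than $k$ exceptional elements.}
Apply Lemma \ref{le:bag} to the family $(m_{A'})_{A'\subset A}$, for which $m^{-i}=\overline m_{A\setminus\{i\}}$. Every $A'\subset A$ containing $i$ has $\ell(m_{A'},Z_i)\le r+\eta$. By convexity, $\ell(m^{+i},Z_i)\le r+\eta$. If $I$ consisted of $k$ exceptional elements, the sum in the lemma would exceed $2kR_k=2T_k$, which is impossible.

\paragraph{Step 2: weights on feasible sets.}
Put $t=\min\{1,w/\sqrt a\}$. For $0\le j\le n$ and feasible $A\subset[j]$, define
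\[
W_j=\sum_{A'\subset[j]\text{ feasible}}t^{|A'|},\qquad\pi_j(A)=\frac{t^{|A|}}{W_j}.
\]
For $1\le j\le n$, define three random variables with values in $[0,1]$:
\begin{align*}
v_j&=\pi_{j-1}\{A:\ \ell(\overline m_A,Z_j)>r'\},\\
b_j&=\pi_{j-1}\{A:\ A\cup\{j\}\text{ is not feasible}\},\\
\xi_j&=\pi_{j-1}\{A:\ A\cup\{j\}\text{ is feasible and }j\text{ is exceptional in it}\}.
\end{align*}
Then $v_j\le b_j+\xi_j$.

We have $W_0=1$ and $W_j=W_{j-1}(1+t-tb_j)$. Let $N^\circ$ be the number of training points with $\ell(m^\circ,Z_i)>r$. Every subset of the other $n-N^\circ$ points is feasible, so $W_n\ge(1+t)^{n-N^\circ}$. Therefore
\[
\exp\Big(-\frac t{1+t}\sum_jb_j\Big)\ge\prod_j\Big(1-\frac{tb_j}{1+t}\Big)\ge(1+t)^{-N^\circ}\ge e^{-tN^\circ},
\]
that is, $\sum_jb_j\le(1+t)N^\circ$. Also $\E e^{tN^\circ}\le\exp((e^t-1)na)\le\exp(t(1+t)na)$. By Markov's inequality, outside a first event,
\begin{equation}\label{eq:b}
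\sum_jb_j\le(1+t)^2na+(1+t)\lambda/t.
\end{equation}

\paragraph{Step 3: exceptional elements are rare.}
Since $W_j\le(1+t)W_{j-1}\le2W_{j-1}$,
\[
\xi_j\le\frac2t\,\pi_j\{A:\ j\in A\text{ and }j\text{ is exceptional in }A\}.
\]
Let $\mathcal S_j$ be the $\sigma$-field of training events that are invariant under permutations of $Z_1,\dots,Z_j$. Conditioning on $\mathcal S_j$ averages the right side over the $j$ possible last elements. By Step 1, $\E[\xi_j\mid\mathcal S_j]\le2k/(tj)$. As $e^\xi\le1+2\xi$ on $[0,1]$, this gives $\E[e^{\xi_j}\mid\mathcal S_j]\le\exp(4k/(tj))$.

For $i>j$, the variable $\xi_i$ is symmetric in $Z_1,\dots,Z_{i-1}$, and hence $\mathcal S_j$-measurable. Conditioning on $\mathcal S_1,\mathcal S_2,\dots,\mathcal S_n$ in turn gives $\E\exp(\sum_j\xi_j)\le\exp(4k\log(en)/t)$. Outside a second event,
\begin{equation}\label{eq:xi}
\sum_j\xi_j\le4k\log(en)/t+\lambda.
\end{equation}

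\paragraph{Step 4: passage to the population.}
Let $\mu_j=\E[v_j\mid Z_1,\dots,Z_{j-1}]=\sum_A\pi_{j-1}(A)\,\mu(\overline m_A)$. Convexity of the exponential and $1-e^{-t}\ge t/(1+t)$ give
\[
\E[e^{-tv_j}\mid Z_1,\dots,Z_{j-1}]\le\exp\big(-t\mu_j/(1+t)\big).
\]
Hence $\exp\big(\sum_j[t\mu_j/(1+t)-tv_j]\big)$ has mean at most $1$. Outside a third event, $\sum_j\mu_j\le(1+t)(\sum_jv_j+\lambda/t)$. Combine this with \eqref{eq:b} and \eqref{eq:xi}, using $t\le1$ and $(1+t)^3\le1+7t$:
\[
\frac1n\sum_j\mu_j\le(1+7t)a+\frac{8w^2}{t}\le a+15w\max\{\sqrt a,w\}\le(\sqrt a+7.5w)^2.
\]
Fix $j$ with $\mu_j\le(\sqrt a+7.5w)^2$. Call $m$ \emph{good} if $\mu(m)\le(\sqrt a+8w)^2$. Since $w^2\ge1/n$, this threshold is at least $\mu_j+1/n$. By Markov's inequality,
\[
\pi_{j-1}\{A:\ \overline m_A\text{ is good}\}\ge\frac{1/n}{\mu_j+1/n}\ge\frac1{n+1}.
\]

\paragraph{Step 5: some candidate is good.}
Condition on a training sample outside the first three events. The measure $\pi_{j-1}$ is a mixture, over $s$, of the uniform laws on the feasible subsets of $[j-1]$ of size $s$. So for some $s$ such subsets exist, and a fraction at least $1/(n+1)$ of them give a good center.

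Let $\phi\ge2^{-(n-1)}$ be the proportion of feasible sets among all subsets of $[j-1]$ of size $s$. Choose $0\le l<n$ such that $M=2^l$ satisfies $1/2<M\phi\le1$. Among $M$ independent draws, exactly one is feasible with probability $M\phi(1-\phi)^{M-1}\ge1/(2e)$. In that case the algorithm keeps the feasible draw, which is uniform among the feasible sets of size $s$.

Each repetition for the triple $(j-1,s,l)$ thus produces a good candidate with probability at least $1/(2e(n+1))\ge1/(12n)$. Outside a fourth event, some candidate is good.

\paragraph{Step 6: validation and calibration.}
Let $\widehat p$ be a binomial proportion with mean $p$ from $n$ trials. Chernoff's bound and $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give, for $c>0$ and either sign,
\begin{equation}\label{eq:sqrt}
\Prob\big(\pm(\sqrt{\widehat p}-\sqrt p)\ge c\big)\le e^{-nc^2}.
\end{equation}
Condition on the list of candidates, and let $m'$ be the first good one. Outside a fifth event, the fraction of its validation losses above $r'$ is at most $(\sqrt a+8w+w_1)^2\le(\sqrt\alpha-4w_1)^2$. Then $r_{val}(\widetilde m)\le r_{val}(m')\le r'$.

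For each candidate $m$, let $q(m)$ be the smallest $q$ with $\Prob(\ell(m,Z)>q)\le(\sqrt\alpha-2w_1)^2$. The event $\{\ell(m,Z)\ge q(m)\}$ has probability at least $(\sqrt\alpha-2w_1)^2$. If $r_{val}(m)<q(m)$, its validation frequency is at most $(\sqrt\alpha-4w_1)^2$. By \eqref{eq:sqrt}, this happens with probability at most $e^{-4nw_1^2}=(en)^{-4}e^{-4\lambda}$. There are at most $13n^4\lambda$ candidates. So outside a sixth event, $q(m)\le r_{val}(m)$ for all of them. In particular $q(\widetilde m)\le r'$, which means that $\mu(\widetilde m)\le(\sqrt\alpha-2w_1)^2$.

Outside a seventh event, the fraction of test losses above $r'$ is then at most
\[
(\sqrt\alpha-w_1)^2\le\alpha-w_1^2\le\alpha-1/n.
\]
At least $(1-\alpha)n+1\ge(1-\alpha)(n+1)$ test losses are therefore at most $r'$. Hence $\widetilde r\le r'$. \qed

\subsection{Lower bounds and the characterization}\label{ap:lower}

\subsubsection{Proof of Theorem \ref{th:lower}}

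We use Assouad's method. Index the pairs by $0,\dots,D$, and put
\[
h=\tfrac16\min\big\{1,\sqrt{D/(\alpha n)}\big\},\qquad b=\frac{\alpha}{1-3h/4}\le\frac87\alpha.
\]
Then $\delta=\alpha h/6$. For $\sigma\in\{\pm1\}^D$, let $P_\sigma$ give mass $1-2b$ to $(x_0,y_0^+)$. For $i\in[D]$, let it give mass $b(1+h)/D$ to $(x_i,y_i^{\sigma_i})$ and mass $b(1-h)/D$ to $(x_i,y_i^{-\sigma_i})$. By Definition \ref{de:sep}, some model ball of radius $r$ misses mass at most $b(1-h)=\alpha-bh/4\le\alpha-\delta$. Thus $r^*(\alpha-\delta)\le r$.

Put $\widetilde\sigma_i=1$ if $d(y_i^+,\widetilde m(x_i))\le r+\gamma$, and $\widetilde\sigma_i=-1$ otherwise. The ball of radius $r+\gamma$ around $\widetilde m(x_i)$ misses at least one point of the $i$th pair. It misses the heavier one whenever $\widetilde\sigma_i\ne\sigma_i$. On the event $\widetilde r\le r+\gamma$, the miscoverage is therefore at least
\[
V=b(1-h)+\frac{2bh}D\,\#\{i\in[D]:\widetilde\sigma_i\ne\sigma_i\},\qquad\text{and }V\le b(1+h).
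\]
If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\sigma^n\|P_{\sigma'}^n)\le\frac{2nbh}D\log\frac{1+h}{1-h}\le\frac{8nbh^2}D\le\frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\sigma$, each $\widetilde\sigma_i$ is thus wrong with probability at least $1/4$. So $\E V\ge b(1-h/2)$ for some $\sigma$. For that $\sigma$, let $p=\Prob(\widetilde r>r+\gamma)$. Validity gives
\[
b(1-3h/4)=\alpha\ge\E\big[V\,\mathbb I\{\widetilde r\le r+\gamma\}\big]\ge b(1-h/2)-b(1+h)p.
\]
Hence $p\ge h/(4(1+h))\ge h/6=\delta/\alpha$. \qed

\subsubsection{Proof of Theorem \ref{th:iff}}

Statements (i) and (ii) are equivalent by Theorem \ref{th:risk}. If (i) holds, choose $k$ and $\eta$ with $2R_k+\eta\le\gamma$, and then take $n$ large in Theorem \ref{th:ball}. This gives (iii).

Suppose that (i) fails. Consider the uniformly bounded class $\mathcal F$ of functions $(x,u)\mapsto f_u(m(x))$ on $\X\times U$, indexed by $m\in\M$. By Lemma \ref{le:dual}, its worst-case Rademacher average is $R_n$.

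We use Theorem 1 of \cite{MV}. For a class bounded by $1$, any probability measure $\nu$ and $0<s<1$, the $L^2(\nu)$ covering number at scale $s$ is at most $(2/s)^{C\,\mathrm{fat}(cs)}$. Here $\mathrm{fat}$ is the fat-shattering dimension and $c,C$ are absolute constants. If $\mathrm{fat}$ were finite at every scale for $\mathcal F$, then covering and the maximal inequality for finite classes would give $R_n\to0$.

So $\mathrm{fat}$ is infinite at some scale. That is, there is $\gamma>0$ such that, for every $D$, there are $D$ points $(x_i,u_i)$, levels $a_i$, and elements $m_\sigma\in\M$ with
\[
\sigma_i\big(f_{u_i}(m_\sigma(x_i))-a_i\big)\ge3\gamma\qquad\text{for all }i\text{ and }\sigma.
\]
Put $y_i^\pm=(a_i\pm t)u_i$, so that $\norm{y_i^+-y_i^-}=2t$. By \eqref{eq:gateaux}, for all large $t$,
\[
\norm{y_i^{\sigma_i}-m_\sigma(x_i)}=t-\sigma_i\big(f_{u_i}(m_\sigma(x_i))-a_i\big)+o(1)\le t-2\gamma.
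\]
Taking $r=t-2\gamma$ shows that $\M$ $\gamma$-separates arbitrarily many pairs. By Theorem \ref{th:lower}, (iii) fails for $\alpha=1/4$, $\delta=\alpha/36$ and any $\beta<1/36$. \qed

\subsubsection{Proof of Corollary \ref{cor:banach}}

We use two classical facts about an infinite-dimensional space $B$.
\begin{enumerate}
\item Let $s$ be either the supremum of the types of $B$ or the infimum of its cotypes. Then $B$ contains a $(1+\zeta)$-isomorphic copy of $\ell_s^N$ for every $N$ and every $\zeta>0$ \cite{MP}.
\item If $B$ has nontrivial type and cotype $q$, then $B^*$ has type $q/(q-1)$ \cite{MP,Pisier}.
\end{enumerate}

Suppose that the type is trivial. In $\ell_1^{2^n}$, index the basis by sign vectors and let $m_\eps=e_\eps$. Then $\norm{\E[\eps_im_\eps]}=1$ for every $i$. Fact 1 and Lemma \ref{le:dual} give $R_n\ge1$, and $R_n\le1$ always holds.

Suppose that the type is nontrivial. Since $T_n=\sup\E\norm{\sum_i\eps_if_i}$ over $\norm{f_i}\le1$, Fact 2 gives $R_n\le C_{B,q}n^{-1/q}$. Write $s=q_B\in[2,\infty)$. In $\ell_s^n$, the unit vectors $m_\eps=n^{-1/s}\eps$ satisfy $\norm{\E[\eps_im_\eps]}=n^{-1/s}$. Fact 1 and Lemma \ref{le:dual} give $R_n\ge n^{-1/s}$.

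Finally, let $D<\gamma^{-s}$ and choose $\gamma<\gamma'<\kappa<D^{-1/s}$. In $\ell_s^D$, take $m_\sigma=\kappa\sigma$, $y_i^\pm=\pm te_i$ and $r=t-\gamma'$. Then $\norm{m_\sigma}<1$ and $\norm{y_i^+-y_i^-}=2t>2(r+\gamma)$. For large $t$,
\[
\norm{y_i^{\sigma_i}-m_\sigma}\le\big((t-\kappa)^s+1\big)^{1/s}<r.
\]
These finitely many strict inequalities persist in a $(1+\zeta)$-isomorphic copy of $\ell_s^D$ when $\zeta$ is small. By Fact 1, $\M$ $\gamma$-separates $D$ pairs. \qed

\end{document}
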